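# Approximating the Secrecy Capacity of Functional-Repair Storage for All Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed storage system in which any $k$ of $n$ nodes recover a file, each replacement node downloads from $d$ helpers, and an eavesdropper sees the downloads of $\ell$ nodes. Repair is functional and uses no fresh randomness. Pawar, El Rouayheb and Ramchandran bounded the secrecy capacity of this system and left open its value when storage is limited. We give an explicit function $F$ of the parameters and show that the secrecy capacity always lies between $\frac56F$ and $(1+\frac1{2d})F$. The capacity is $(1+o(1))F$ whenever $\min\{\ell,k-\ell\}=o(d)$. If $d=n-1$ and the compromised nodes must be in service at a common time, it lies between $F$ and $(1+\frac1{2d})F$. For $k=d$, $\ell=o(k)$ and unlimited bandwidth, secrecy costs the storage of $(1+o(1))\sqrt{2\ell k}$ nodes, where the earlier bound charges $\ell$.

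## I. Introduction

A distributed storage system survives failures by rebuilding lost nodes from the surviving ones. If a node stores $\alpha$ units and a replacement node downloads $\beta$ units from each of $d$ helpers, the largest file that any $k$ nodes can recover has size [2], [3]

$$M(\alpha,\beta)=\sum_{i=1}^k\min\{\alpha,(d-i+1)\beta\}.$$

Repair also exposes the file, because a replacement node may receive much more than it keeps. Pawar, El Rouayheb and Ramchandran [1] considered an eavesdropper who observes the downloads of $\ell$ nodes. They proved that the secrecy capacity satisfies

$$C_s\le\sum_{i=\ell+1}^k\min\{\alpha,(d-i+1)\beta\}. \tag{1}$$

They attained (1) for $\alpha\ge d\beta$ and $d=n-1$, and asked for the capacity in general. Shah, Rashmi and Kumar [4] removed the condition $d=n-1$.

Later converses restrict the code. Those of [5], [6] concern minimum-storage codes. Those of [7]–[9] assume exact repair, in which the lost content is reproduced; constructions for that setting appear in [8], [10]. The model of [1] allows functional repair, in which the content may change. For that model, we know of no published bound that improves (1) for general parameters.

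The exact-repair proofs use symmetry among the nodes to assume that all repair messages have the same entropy. A functional-repair code has no such symmetry. It can make a message large or small according to the whole sequence of past failures.

We overcome this by averaging over a random sequence of failures. The sequence is designed so that every repair message is as likely to help the data collector as to help the eavesdropper. The unknown message entropies then cancel. The resulting converse holds for all parameters and is our main contribution. The accompanying lower bounds combine known codes [3]–[5], [11].

Section II describes the model, and Section III states the results. Section IV discusses two special cases. We prove the upper bound in Section V and the lower bounds in Section VI. Section VII lists what remains open.

## II. Model

### A. Distributed storage system

Throughout, $1\le\ell<k\le d\le n-1$ and $\alpha,\beta>0$. A source encodes a file $S$, using private randomness, onto $n$ nodes and then goes offline. Nodes fail one at a time. Each failed node is replaced by a *newcomer* $v$, which contacts an arbitrary set of $d$ surviving nodes.

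Each helper $w$ sends a function $X_{w,v}$ of its content $C_w$. The $d$ messages form the download $D_v$, and the new content $C_v$ is a function of $D_v$. For an initial node we put $D_v=C_v$. We require $H(C_v)\le\alpha$ and $H(X_{w,v})\le\beta$.

### B. Failure histories

A *history* is a finite sequence of failures together with their helper sets. It determines the flow graph of [1], [2]. The functions used in a repair may be nonlinear and may depend on the history up to and including that repair. They cannot depend on later failures. A code must work for every history.

### C. Eavesdropper model

Eve observes $D_E=(D_v)_{v\in E}$ for a set $E$ of at most $\ell$ nodes. The *unrestricted* eavesdropper, as in [1], may choose any such set in the history. We also consider a *concurrent* eavesdropper, whose nodes must all be active at some common time. This describes a coalition of current peers who have kept their downloads.

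## III. Problem Statement and Results

### A. Secrecy capacity

A code must satisfy $H(S\mid C_B)=0$ for every set $B$ of $k$ simultaneously active nodes, and $H(S\mid D_E)=H(S)$ for every set $E$ available to Eve. The secrecy capacity is the supremum of $H(S)$ over all codes and all choices of the unit in which entropy is measured. We write $C_s$ for the unrestricted eavesdropper and $C_s^{\rm con}$ for the concurrent one, so $C_s\le C_s^{\rm con}$.

### B. Results

Put

$$s=k-\ell,\qquad L=\sum_{i=1}^{\ell}(d-i+1),\qquad T=\sum_{i=\ell+1}^{k}(d-i+1),$$

and define

$$F=\max_{0\le b\le\beta}\big\{M(\alpha,b)-Lb\big\}. \tag{2}$$

Bound (1) subtracts from $M$ only what Eve's nodes can store. Formula (2) subtracts what they download, and lets the code use less bandwidth than it is allowed.

Let $\tau(x)=T-dx+x(x-1)/2$, and let $\hat\tau$ interpolate $\tau$ linearly between integers. On $[0,k]$ the function $\hat\tau$ is convex and decreasing, with $\hat\tau(0)=T$ and $\hat\tau(s)=-s\ell$. Let $x^*\in(0,s)$ be its zero. Lemma 1 shows that $F=x^*\alpha$ once $\beta$ is large enough, and in particular when $\beta\ge\alpha$. Finally, put

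$$m_0=\max\big\{0,\ \lfloor s-\ell-2d\ln(s/x^*)\rfloor\big\}.$$

**Theorem 1 (Upper bound).** For all parameters,

$$C_s\le C_s^{\rm con}\le\min\Big\{\Big(1+\frac1{2d}\Big)F,\ F+\frac\alpha2\Big\}.$$

If $\ell=k-1$ or $\alpha\ge(d-m_0)\beta$, then $C_s^{\rm con}\le F$. If $\alpha<d\beta$, then $C_s^{\rm con}$ is strictly smaller than the right side of (1).

**Theorem 2 (Concurrent eavesdropper).** If $d=n-1$, then

$$F\le C_s^{\rm con}\le\Big(1+\frac1{2d}\Big)F.$$

If in addition $\ell=k-1$ or $\alpha\ge(d-m_0)\beta$, then $C_s^{\rm con}=F$.

**Theorem 3 (Unrestricted eavesdropper).** For all parameters, $C_s\ge F-\frac{\ell-1}2\alpha$ and

$$C_s\ge(1-\epsilon)F,\qquad \epsilon=\min\Big\{\frac16,\ \frac{k-\ell}{2d},\ \frac12\sqrt{\frac\ell d}\Big\}.$$

If $\ell=k-1$, then $C_s=F=(d-k+1)\min\{\beta,\alpha/d\}$.

By Theorem 1 and [4], bound (1) is attained if and only if $\alpha\ge d\beta$. Thus the capacity-achieving code of [1] uses the least possible storage. The value for $\ell=k-1$ was known under exact repair [7], [8]. Theorem 3 shows that functional repair does not increase it.

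## IV. Special Cases

### A. The smallest system

Let $n=3$, $k=d=2$ and $\ell=1$, and let a newcomer $v$ have helpers $u$ and $w$. If Eve observes $w$ and the collector reads $w$ and $v$, then

$$H(S)\le H(C_v\mid C_w)\le H(X_{u,v}).$$

If Eve observes $v$ and the collector reads $u$ and $v$, then

$$H(S)\le H(C_u\mid D_v)\le\alpha-H(X_{u,v}).$$

Adding gives $H(S)\le\alpha/2$, the value found in [7] for exact repair.

No symmetry was needed, because the same message occurs in both inequalities with opposite signs. In Section V we arrange such a cancellation for all messages of a long history at once.

### B. High-rate systems

Let $k=d$ and $\beta\ge\alpha$. Then (1) gives $(k-\ell)\alpha$, the capacity of a system that never needs repair.

Here $2\tau(x)=(k+\frac12-x)^2-\frac14-2L$, and $0\le\hat\tau-\tau\le\frac18$. Hence $\sqrt{2L}-\frac12\le k-x^*\le\sqrt{2L}$. Since $2L=\ell(2k+1-\ell)$, Theorems 1 and 3 give

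$$\sqrt{\ell(2k+1-\ell)}-1\ \le\ k-\frac{C_s}{\alpha}\ \le\ \sqrt{\ell(2k+1-\ell)}+\frac{\ell-1}2.$$

For $\ell=o(k)$, secrecy therefore costs the storage of $(1+o(1))\sqrt{2\ell k}$ nodes.

For example, let $k=d=100$ and $\ell=10$. Bound (1) is $90\alpha$, and the exact-repair codes of [8], [10] achieve about $49.6\alpha$. Theorem 1 and inequality (9) below give $55.7\alpha\le C_s\le57.1\alpha$.

For $k=d$ and $\ell=o(d)$ we also have $d-m_0=(2+o(1))\sqrt{2\ell d}$. As $\beta$ varies, the equality in Theorem 2 then covers all but a vanishing fraction of the linear pieces of $F$.

## V. Upper Bound on Secrecy Capacity

### A. The function $F$

Let $j=d-\lfloor x^*\rfloor$. Since $x^*<s$, we have $j\ge\ell+1$.

**Lemma 1.** We have $F\le x^*\alpha$, with equality if $\beta\ge\alpha/j$. The maximum in (2) is attained at $b=\min\{\beta,\alpha/j\}$, and $F\ge x^*jb$ for this $b$. Moreover, $F=x\alpha+\hat\tau(x)\beta$ for some $x\in[0,x^*]$.

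*Proof.* The terms of $M$ are nonincreasing, so

$$M(\alpha,b)-Lb=\min_{m\in\{0,\dots,k\}}\{m\alpha+\tau(m)b\}. \tag{3}$$

Since $\hat\tau\ge0$ on $[0,x^*]$, it follows that $F\le x\alpha+\hat\tau(x)\beta$ for every $x$ in this interval.

The expression minimized in (3) has increments $\alpha-(d-m)b$, which increase with $m$. If $\beta\ge\alpha/j$, take $b=\alpha/j$. The minimum is then attained at both $\lfloor x^*\rfloor$ and $\lfloor x^*\rfloor+1$. It equals $x^*\alpha=x^*jb$, and we take $x=x^*$.

Otherwise take $b=\beta$. The minimum is attained at some $m\le x^*$, and we take $x=m$. As $\alpha\ge jb$, the first case shows that this minimum is at least $x^*jb$. ∎

### B. A cut inequality

Fix a code that is secure against the concurrent eavesdropper, and fix $d+1$ initial nodes. Only these nodes and their replacements will fail, and the helpers of a newcomer will always be the other $d$. We begin with one failure and call the $d$ survivors *old*.

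A *cut* consists of a history, a set $B$ of $k$ of these nodes active at its end, and a set $E\subset B$ of $\ell$ newcomers. Let $U$ be the set of old nodes in $B$.

For each newcomer $v$, choose a set $E_v$ of members of $E$ that are older than $v$. If $v\in E$, this set must contain all such members. Order the helpers of $v$ in a fixed way and define

$$\phi(w,v)=H\big(X_{w,v}\mid (X_{w',v})_{w'<w},\,D_{E_v}\big)\in[0,\beta].$$

This number depends only on $E_v$ and on the history up to the arrival of $v$. For each helper $w$ of $v$, put

$$\chi(w,v)=\begin{cases}+1,&v\in B\setminus E,\ w\notin B,\\-1,&v\in E,\ w\in B\setminus E,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 2.** Every cut satisfies

$$H(S)\le|U|\alpha+\sum_{v,w}\chi(w,v)\phi(w,v),\qquad\sum_{v,w}\chi(w,v)=\tau(|U|).$$

*Proof.* The variable $Y=(C_U,D_{B\setminus U})$ determines $S$ and $D_E$. By secrecy,

$$H(S)=H(S\mid D_E)\le H(Y)-H(D_E).$$

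Expand $H(Y)$ by the chain rule, taking the nodes of $B$ in order of age. A message from a helper in $B$ is determined by the earlier terms, and so is $D_{E_v}$. Therefore

$$H(Y)\le|U|\alpha+\sum_{v\in B\setminus U}\ \sum_{w\notin B}\phi(w,v).$$

The chain rule also gives

$$H(D_E)=\sum_{v\in E}\ \sum_{w\notin E}\phi(w,v),$$

because a message from a helper in $E$ is determined by $D_{E_v}$. Subtracting proves the inequality.

If the $i$-th oldest member of $B$ is a newcomer, it has exactly $d-i+1$ helpers outside $B$. Likewise, the $i$-th oldest member of $E$ has $d-i+1$ helpers outside $E$. Hence

$$\sum_{v,w}\chi(w,v)=\sum_{i=|U|+1}^k(d-i+1)-L=\tau(|U|).\qquad∎$$

This refines the cut argument of [1] by subtracting the entropy of Eve's full downloads, as is done for exact repair in [7], [8].

### C. A balanced random cut

We now choose the cut at random. The randomness is only a device for averaging Lemma 2; every entropy refers to a fixed history.

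Just after a failure, each of the $d$ survivors carries a label: *tapped*, *free* or *candidate*. There is at most one candidate. A *plan* is a randomized rule that starts from given labels and runs a fixed number of rounds. In each round a newcomer $v$ joins and then one node fails. The following conditions apply.

- Tapped nodes do not fail. Tapped and free labels never change.
- If $v$ survives, it becomes free or becomes the candidate. In the latter case, any previous candidate fails or becomes free.
- Between rounds, the candidate may become tapped.
- At the end there are $\ell$ tapped nodes and $d-\ell$ free nodes. The tapped nodes form $E$, and $B$ consists of $E$ and $s$ uniformly chosen free nodes.

Passing a single provisional selection along a sequence is reminiscent of pivotal sampling [12]. Here the selection must also be coordinated with the failures.

Let $E_v$ be the set of nodes that are tapped when $v$ joins. If $v$ ends in $E$, then none of its untapped helpers does. So $E_v$ meets the requirement of Lemma 2.

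Call a plan *balanced* if, in every round and conditionally on all earlier choices,

$$\Pr[v\in B\setminus E]=\Pr[v\in B,\ w\in B]\quad\text{for every untapped helper }w. \tag{4}$$

For a tapped helper, $\chi(w,v)=0$. For an untapped helper, $\chi(w,v)$ is the difference of the indicators of the two events in (4). Thus in a balanced plan every $\chi(w,v)$ has conditional mean zero, while $\phi(w,v)$ is already determined when $v$ joins. Consequently

$$\mathbb E\sum_{v,w}\chi\phi=0,\qquad\mathbb E\sum_{v,w}\chi=0. \tag{5}$$

For any plan, let $r$ count the initially free nodes that end in $B$. Put $\mu=\mathbb Er$ and $\nu=\mathbb E[r(r-1)]$.

**Lemma 3.** There is a balanced plan that starts from $d$ free nodes and satisfies $\mu>0$, $\nu\le(1-1/s)\mu^2$, and, for every outcome,

$$s-\ell-2d\ln(s/\mu)\le r\le s.$$

*Proof.* We build the plan backwards, adding rounds at its beginning. Every plan we construct treats its initially free nodes symmetrically.

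Start with the plan that has $\ell$ tapped nodes and no rounds. It has $r=s$, so $\mu=s$ and $\nu=s(s-1)$. It suffices to show how to turn a balanced plan with $f+1$ tapped nodes and no candidate into one with $f$ tapped nodes and no candidate. Put $g=d-f-1\ge1$.

*Step 1: introduce a candidate.* Relabel one tapped node as a candidate $c$, to become tapped immediately. The plan now starts with $f$ tapped nodes, one candidate and $g$ free nodes. For such plans define

$$\delta=\mathbb E\big[r\,\mathbf 1_{c\in B}\big],\qquad\eta=\Pr[c\in B\setminus E].$$

Always $\delta\le\mu$. At present $\delta=\mu$, $\eta=0$ and $\nu\le(g-1)\mu$. In particular,

$$g\delta\ge\nu,\qquad\delta>(g+1)\eta. \tag{6}$$

*Step 2: add a round.* Let $\mathcal P$ be a balanced plan satisfying (6), and let $0<p\le\frac12$. A newcomer $v$ joins, one of four moves is made, and then $\mathcal P$ is run.

| Probability | Node that fails | Labels afterwards |
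|---|---|---|
| $p_1$ | a uniformly chosen free helper | $v$ free, $c$ candidate |
| $p_2$ | a uniformly chosen free helper | $v$ candidate, $c$ free |
| $p_3$ | $c$ | $v$ candidate |
| $1-p_1-p_2-p_3$ | $v$ | unchanged |

We require $p_1+p_2=p$. By the symmetry of $\mathcal P$, for each free helper $w$,

$$\begin{aligned}
g\Pr[v\in B\setminus E]&=p_1\mu+g(p_2+p_3)\eta,\\
g\Pr[v,c\in B]&=p\delta,\\
g\Pr[v,w\in B]&=p_1\nu/g+p_2(1-1/g)\delta+p_3\delta.
\end{aligned}$$

These three quantities are equal exactly when

$$p_3=p_1\Big(1-\frac\nu{g\delta}\Big)+\frac{p_2}g,$$

$$p_1\Big[\mu-\delta+g\eta\Big(1-\frac\nu{g\delta}\Big)\Big]=p_2\big[\delta-(g+1)\eta\big].$$

By (6), the left bracket is nonnegative and the right bracket is positive. So there is a solution with $p_1,p_2\ge0$ and $0\le p_3\le p$. The four probabilities are therefore valid, and the new plan is balanced.

Conditioning on the move gives the statistics of the new plan:

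$$\begin{aligned}
\mu^+&=(1-p/g)\mu,\\
\nu^+&=(1-2p/g)\nu,\\
\eta^+&=(1-p_2-p_3)\eta+p_2\mu/g=\eta+p(\mu-\delta)/g,\\
\delta^+&=(1-p-p_3)\delta+p_1(1-1/g)\delta+p_2\nu/g=\Big(1-p\,\frac{g+1}g\Big)\delta+\frac{p\nu}g.
\end{aligned}$$

The last two simplifications use the equality of the three quantities above. The first condition in (6) persists, since

$$g\delta^+-\nu^+=\Big(1-p\,\frac{g+1}g\Big)(g\delta-\nu)+\frac{p\nu}g\ge0.$$

*Step 3: reach equality.* Repeat Step 2 with $p=\frac12$ as long as this preserves the strict inequality in (6). This cannot continue forever. Indeed, $\eta$ never decreases. After the first repetition $\mu>\delta$, so after the second $\eta>0$. On the other hand, $\delta\le\mu$ and $\mu$ tends to zero.

The new statistics are affine in $p$. One last application of Step 2, with a suitable $p\in(0,\frac12]$, therefore gives a balanced plan $\mathcal P$ with $\delta=(g+1)\eta$.

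*Step 4: remove the candidate.* Start from $f$ tapped nodes and $g+1$ free nodes. A newcomer becomes the candidate, a uniformly chosen free node fails, and $\mathcal P$ is run. The two sides of (4) are $\eta$ and $\delta/(g+1)$, so this plan is balanced. Its variable $r$ has the same distribution as in $\mathcal P$.

Carry out these steps for $f=\ell-1,\dots,0$. Only Step 2 changes the distribution of $r$. It does not increase $\nu/\mu^2$, since $1-2p/g\le(1-p/g)^2$. It does not raise the largest value of $r$, and it lowers the smallest value by at most one.

Each application with $p=\frac12$ multiplies $\mu$ by at most $e^{-1/(2d)}$, and there are at most $\ell$ other applications. So Step 2 is used at most $\ell+2d\ln(s/\mu)$ times, where $\mu$ is the final mean. ∎

### D. Proof of Theorem 1

Run the plan of Lemma 3 from the old nodes, so that $r=|U|$. By (5) and Lemma 2,

$$H(S)\le\mu\alpha,\qquad\mathbb E\tau(r)=0. \tag{7}$$

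Jensen's inequality gives $\hat\tau(\mu)\le0$. Hence $\mu\ge x^*$, and so $r\ge m_0$ for every outcome.

Now let $m$ be any random integer with $0\le m\le r$. After the plan ends, fill the last vacancy. Then let $r-m$ nodes of $U$ fail in turn, and put their replacements into $B$. This gives a cut with $m$ old nodes.

Its coefficients satisfy $\chi'\ge\chi$, where $\chi=0$ for the added newcomers. Also $\sum(\chi'-\chi)=\tau(m)-\tau(r)$. Since $\phi\le\beta$, Lemma 2 gives

$$H(S)\le m\alpha+\sum\chi\phi+\beta\big(\tau(m)-\tau(r)\big).$$

Taking expectations, we obtain $H(S)\le\mathbb E[m\alpha+\tau(m)\beta]$.

For $0\le y\le\mu$, choose $m$ by keeping each node of $U$ independently with probability $y/\mu$. Then $\mathbb Em=y$ and $\mathbb E[m(m-1)]\le(1-1/d)y^2$. Thus

$$H(S)\le y\alpha+\Big(T-dy+\frac{d-1}{2d}\,y^2\Big)\beta. \tag{8}$$

*The general bound.* Take $x$ from Lemma 1 and put $y=(1+\frac1{2d})x$. Because $(1-\frac1d)(1+\frac1{2d})^2\le1$,

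$$T-dy+\frac{d-1}{2d}\,y^2\le T-dx-\frac x2+\frac{x^2}2=\tau(x)\le\hat\tau(x).$$

Use (8) if $y\le\mu$, and (7) otherwise. In both cases

$$H(S)\le y\alpha+\hat\tau(x)\beta=F+\frac{x\alpha}{2d}.$$

Both stated bounds follow, since $x\alpha\le F$ and $x<d$.

*The cases with bound $F$.* If $\alpha\ge(d-m_0)\beta$, the minimum in (3) for $b=\beta$ is attained at some integer $m\le m_0$. This constant $m$ is admissible because $r\ge m_0$. It gives $H(S)\le M(\alpha,\beta)-L\beta\le F$.

If $\ell=k-1$, then $r\in\{0,1\}$, and (7) gives $\mu=T/d=x^*$. Together with the choice $m=0$, this yields $H(S)\le\min\{T\beta,T\alpha/d\}$. By Lemma 1 this minimum is $F$.

*Strictness.* The right side of (1) is the minimum, over integers $0\le m\le s$, of

$$P_m=m\alpha+\big(\tau(m)+m\ell\big)\beta,$$

and $\tau(m)+m\ell\ge0$ in this range. Suppose that $\alpha<d\beta$.

- For small $y>0$, the bound (8) is less than $P_0$.
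- For $1\le m\le\mu$, the bound (8) at $y=m$ is at most $m\alpha+(\tau(m)+m/2)\beta<P_m$.
- For $m>\mu$, the bound (7) is less than $P_m$.

None of these bounds depends on the code. This completes the proof. ∎

## VI. Achievable Secrecy Rates

### A. Example

Take $n=4$, $k=d=\alpha=3$, $\beta=1$ and $\ell=2$, so that $M=6$. In [1], Eve defeats random network coding in this system by observing a newcomer and then its replacement. She obtains six independent symbols.

Those two nodes are never active together. If two newcomers are active together, the older one helped the younger one. Their downloads then contain at most five independent symbols, and one symbol can be kept secret. We now generalize this count.

### B. Code construction

We use two published results.

- **Wu [3].** For positive integers $\alpha,b$ and every sufficiently large field $\mathbb F_q$, there is a linear functional-repair code for a file of $M(\alpha,b)$ symbols. Nodes store $\alpha$ symbols and helpers send $b$ symbols. Any $k$ active nodes recover the file after any number of repairs.
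- **Shah, Rashmi and Kumar [4].** For all $n,k,d,\ell$ as above, there is an exact-repair code with $\alpha=d$ and $\beta=1$ that stores $T$ symbols. It is secure against the contents and all repair downloads of any $\ell$ node positions.

We protect Wu's code by rank-metric precoding, as in [5], [11]. Write $M=M(\alpha,b)$, and choose an integer $\rho<M$. Let

$$f(z)=\sum_{t=0}^{M-1}a_tz^{q^t}$$

have coefficients in $\mathbb F_{q^M}$. The first $\rho$ coefficients are independent uniform keys, and the others form $S$. Store the values of $f$ on a basis of $\mathbb F_{q^M}$ over $\mathbb F_q$, using Wu's code with its coefficients in $\mathbb F_q$.

Any $k$ active nodes recover $f$. Since $f$ is $\mathbb F_q$-linear, every symbol in the system is a value of $f$. Suppose that the evaluation points seen by Eve span a space of dimension at most $\rho$. The Moore matrix of a basis of this space is nonsingular, so the keys make her view independent of $S$. The code then stores $M-\rho$ symbols securely.

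Before deployment, the source simulates one failure and repair of every node. We may therefore treat every node as a newcomer when counting dimensions.

*Proof of Theorem 2.* Let $d=n-1$, and order Eve's simultaneously active nodes by age. The $i$-th was helped by the preceding $i-1$, so its download adds at most $(d-i+1)b$ dimensions. We may take $\rho=Lb$, which achieves $M(\alpha,b)-Lb$.

Scaling and continuity extend this to real $\alpha$ and $b\le\beta$. Hence $C_s^{\rm con}\ge F$, and Theorem 1 gives the rest. ∎

### C. Proof of Theorem 3

An unrestricted eavesdropper sees at most $\ell db=Lb+\binom\ell2b$ dimensions, for any $n$. With $b=\min\{\beta,\alpha/j\}$, the same construction gives

$$C_s\ge F-\binom\ell2b. \tag{9}$$

Since $j\ge\ell+1$, this is at least $F-\frac{\ell-1}2\alpha$. By Lemma 1, it is also at least $(1-\epsilon_1)F$, where

$$\epsilon_1=\binom\ell2\Big/(x^*j).$$

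The code of [4] gives $C_s\ge T\min\{\beta,\alpha/d\}$. This equals $F$ if $\alpha\ge d\beta$ or $\ell=k-1$. Together with Theorem 1, it settles the case $\ell=k-1$.

For $x\in[m,m+1]$ we have

$$\hat\tau(x)=T-dx+mx-\frac{m(m+1)}2\le T-dx+\frac{x^2}2.$$

Evaluating at $x^*$ gives

$$T\ge dx^*-(x^*)^2/2. \tag{10}$$

As $F\le x^*\alpha$, the code of [4] therefore always achieves $(1-\epsilon_2)F$, where $\epsilon_2=x^*/(2d)$.

It remains to bound $\min\{\epsilon_1,\epsilon_2\}$. First, $\epsilon_2\le(k-\ell)/(2d)$. Second, $\epsilon_1\epsilon_2\le\ell/(4d)$, so the minimum is at most $\frac12\sqrt{\ell/d}$.

Finally, put $u=x^*/d$. If $u\le\frac13$, then $\epsilon_2\le\frac16$. Otherwise, combine (10) with $2T\le(d-\ell+\frac12)^2$ to obtain

$$\ell-\tfrac12\le d\big(1-\sqrt{u(2-u)}\big).$$

Since $j\ge d(1-u)$ and $\binom\ell2\le\frac12(\ell-\frac12)^2$,

$$\epsilon_1\le\frac{\big(1-\sqrt{u(2-u)}\big)^2}{2u(1-u)}=\frac{(1-u)^3}{2u\big(1+\sqrt{u(2-u)}\big)^2}.$$

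The last expression decreases on $(0,1)$. At $u=\frac13$ it equals $4/(3+\sqrt5)^2<\frac16$. ∎

## VII. Conclusion

For all parameters, the secrecy capacity in the model of [1] lies between $\frac56F$ and $(1+\frac1{2d})F$. The upper bound uses only nodes that are active together. When $d=n-1$, Theorem 2 shows that no argument confined to such nodes can improve it by more than the factor $1+\frac1{2d}$.

We have not determined the capacity exactly in general. The factor $1+\frac1{2d}$ comes from the variance of the number of old nodes in the random cut, and we do not know whether it can always be removed. For the unrestricted eavesdropper, a constant gap remains when both $\ell$ and $k-\ell$ are proportional to $d$. Closing it requires better codes, or a converse that uses observations of nodes that are never active together.
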